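# Number of Nodes in Decision Trees and Number of Solutions for Decision Rule Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree that finds all realizable rules of a decision rule system needs a terminal node for each possible solution. We ask how far the minimum number of nodes $L$ can exceed the number of solutions $T$. Suppose that rules have length at most $d$, each attribute has at most $k$ values in the rules, and inputs may also contain other values. We determine, up to an absolute constant factor, the best exponent $\gamma$ in the bound $L=O(T^\gamma)$. It is $1$ if $d=1$, it is $\Theta(\log d)$ if $k=1$ and $d\ge2$, and it is $\Theta(d\log k)$ if $k,d\ge2$. The last estimate also holds for inputs restricted to the values in the rules, provided that each attribute has at least two such values. The main tool is a weighted analogue of Gilmer's union-closed sets theorem for families that are closed only under consistent unions.

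*Keywords*: decision rule system, decision tree, number of nodes, union-closed family, entropy.

## 1 Introduction

This paper concerns the size of decision trees derived from decision rule systems. Its starting point is the work of Durdymyradov and Moshkov [7], who showed that such trees often have superpolynomially many nodes. For the problem of finding all realizable rules, each of their lower bounds on the number of nodes comes from counting solutions: different solutions need different terminal nodes.

We ask to what extent this is the only obstacle. If the problem has only $T$ solutions, how many nodes can be necessary?

Let $d$ bound the length of the rules and $k$ the number of values of an attribute in the rules. Consider the extended problem, in which inputs may contain arbitrary values. The depth bound in [7, Theorem 4], with node covers formed from maximal sets of attribute-disjoint rules, gives trees with $T^{O(d^2\log(k+1))}$ nodes. We find the correct order of the exponent for all $k$ and $d$ (Theorem 4):

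| Parameters | Best exponent of $T$ |
|---|---|
| $d=1$ | $1$ |
| $k=1$, $d\ge2$ | $\Theta(\log d)$ |
| $k\ge2$, $d\ge2$ | $\Theta(d\log k)$ |

Thus, allowing two rules to contradict each other changes the dependence on $d$ from logarithmic to linear. We also prove that depth $O(d\log(d+1)\log T)$ is sufficient, whatever the value of $k$.

The closest earlier work belongs to the following directions:

- *Depth of trees for rule systems.* Bounds and algorithms were obtained in [6, 7, 8]. In [8], counting solutions gives a lower bound on the depth.

- *Union-closed families.* Gilmer [10] proved that a nontrivial union-closed family has an element in a constant fraction of its members. He compared the entropy of a random member with that of the union of two independent members. We borrow this idea. Knop et al. [12] bounded the number of zero answers in a decision tree by querying frequent variables, and Devale et al. [5] used Gilmer's theorem in a greedy learning algorithm. Our short argument for $k=1$ combines such a choice with a count of paths in the style of [9].

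- *Unambiguous DNFs.* Göös, Pitassi and Watson [11] separated their width from decision tree depth almost quadratically. Pabbaraju [13] obtained a quadratic separation without logarithmic loss, even for certificate complexity. Our lower bound uses a separation of this kind.

The main difficulty is the upper bound for $k\ge2$. The union of two solutions may then be contradictory, and the direct analogue of Gilmer's theorem is false (Example 1). Lemma 7 replaces it. Under suitable weights, either one equation has frequency $\Omega(1/\sqrt d)$, or there is an attribute each value of which contradicts an $\Omega(1/d)$ fraction of the solutions.

There are six sections. Section 2 fixes the notation, and Section 3 contains auxiliary statements. Decision trees are constructed in Section 4, the exponents are estimated in Section 5, and Section 6 concludes.

## 2 Main Definitions and Notation

We follow the notation of [7]. The symbol $\log$ denotes the binary logarithm, $H$ the entropy in bits, and $I$ the mutual information.

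### 2.1 Decision Rule Systems

**Definition 1.** A *decision rule* $r$ of length $m\ge0$ has the form
$$(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_m}=\delta_m)\to\sigma,$$
with distinct attributes and nonnegative integers $\delta_1,\dots,\delta_m,\sigma$. Its set of attributes is $A(r)$, and its set of equations is $K(r)$. A *decision rule system* $S$ is a finite set of rules.

We write $A(S)$ for the set of attributes in $S$ and put $n(S)=|A(S)|$. The set of values of $a$ occurring in $S$ is $V_S(a)$. We put $EV_S(a)=V_S(a)\cup\{*\}$, where $*$ stands for any other value.

For $k,d\ge1$, let $\Sigma[k,d]$ be the class of systems with all rules of length at most $d$ and $|V_S(a)|\le k$ for all $a\in A(S)$. Let $\Sigma'[k,d]$ be its subclass in which $|V_S(a)|\ge2$ for all $a\in A(S)$.

**Definition 2.** A rule is *realizable* for a tuple of attribute values if the tuple satisfies all its equations. The problem $AR(S)$ asks for the set of realizable rules when each attribute $a$ takes a value in $V_S(a)$. The problem $EAR(S)$ asks the same for values in $EV_S(a)$.

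A set of equations is *consistent* if it gives no attribute two different values. For a consistent set $\alpha$, the system $S_\alpha$ is obtained by deleting the rules inconsistent with $\alpha$ and removing the equations of $\alpha$ from the remaining rules.

**Definition 3.** Let $F(S)$ be the family of all consistent unions of sets $K(r)$, $r\in S$, including the empty union. For $X\in F(S)$, put
$$F_X=\{Y\in F(S):Y\subseteq X\},\qquad \rho(X)=\log|F_X|.$$

### 2.2 Decision Trees

A *decision tree* over $S$ is a finite rooted tree with attributes at its working (nonterminal) nodes and subsets of $S$ at its terminal nodes. A node labeled with $a$ has one leaving edge for each element of $V_S(a)$ in the case of $AR(S)$, and of $EV_S(a)$ in the case of $EAR(S)$. A path $\xi$ from the root defines a set of equations $K(\xi)$. The path is *complete* if it ends at a terminal node.

**Definition 4.** A tree *solves* the problem if the following holds for each complete path $\xi$ with consistent $K(\xi)$. Every rule $r$ in the terminal label satisfies $K(r)\subseteq K(\xi)$, and every other rule is inconsistent with $K(\xi)$.

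Let $C\in\{AR,EAR\}$. Among the trees solving $C(S)$, let $L_C(S)$ be the minimum number of nodes, $h_C(S)$ the minimum depth, and $T_C(S)$ the minimum number of different terminal labels.

Every solution must occur as a label, and a tree that queries each attribute once has no other labels. Hence $T_C(S)$ is the number of different solutions of $C(S)$. Deleting the branches labeled with $*$ gives
$$L_{AR}(S)\le L_{EAR}(S),\qquad h_{AR}(S)\le h_{EAR}(S),\qquad T_{AR}(S)\le T_{EAR}(S).\tag{1}$$

**Definition 5.** Let $\gamma_{EAR}(k,d)$ be the infimum of the numbers $c\ge0$ for which $L_{EAR}(S)/T_{EAR}(S)^c$ is bounded on $\Sigma[k,d]$. For $k\ge2$, define $\gamma_{AR}(k,d)$ in the same way, using $AR$ and $\Sigma'[k,d]$.

The restriction to $\Sigma'[k,d]$ is needed: the rules $(a_i=0)\to0$, $i=1,\dots,n$, give $T_{AR}=1$ and $L_{AR}=n+1$. A bound on the length of rules is also needed, as the next example shows. It is the sink function of [3].

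**Example 1.** Let $m\ge2$, and take attributes $a_{ij}$, $1\le i<j\le m$. The $i$th rule of $S$ has the equations $a_{ij}=0$ for $j>i$ and $a_{ji}=1$ for $j<i$. The rules are pairwise inconsistent, so $T_{EAR}(S)=|F(S)|=m+1$. Each equation belongs to just one member of $F(S)$.

An answer $0$ or $1$ contradicts only one rule, and each rule has length $m-1$. No tree can stop after fewer than $m-1$ such answers. Therefore $L_{EAR}(S)\ge2^{m-1}$.

**Remark 1.** For the other four problems studied in [7], no finite exponent exists on $\Sigma[k,d]$ when $k,d\ge2$. The systems in [7, Lemma 9] have $2n+k-1$ rules and require $2^n$ nodes. All their rules have the same right-hand side, so labels containing at most one rule suffice.

## 3 Auxiliary Statements

We begin with two known results. The first is Shearer's inequality [4] in its usual fractional form.

**Lemma 1.** Let $Z=(Z_i)$ be a random vector with finitely many coordinates and values. Let $J$ be a random set of coordinates, independent of $Z$, containing each coordinate with probability at least $\theta$. Then $H(Z_J\mid J)\ge\theta H(Z)$.

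The second is Gilmer's theorem, with the constant obtained in [1, 2, 14, 15].

**Lemma 2.** In a finite union-closed family of finite sets with a nonempty member, some element belongs to at least a $(3-\sqrt5)/2$ fraction of the members.

Frankl's conjecture asserts the same with the fraction $1/2$.

### 3.1 Consistent Unions

**Lemma 3.** Let $S\in\Sigma[k,d]$. Then

(a) $T_{EAR}(S)=|F(S)|$.

(b) $|X|\le d\rho(X)$ for every $X\in F(S)$.

(c) If $S\in\Sigma'[k,d]$, then $T_{EAR}(S)\le T_{AR}(S)^2$.

*Proof.* (a) Map a solution $Z$ to $X=\bigcup_{r\in Z}K(r)$. Then $Z=\{r:K(r)\subseteq X\}$, so the map is injective. Every $X\in F(S)$ is obtained from the tuple that satisfies $X$ and has $*$ elsewhere.

(b) Write $X$ as a union of as few sets $K(r)$ as possible, say $j$. Each of them has an equation belonging to none of the others. Their $2^j$ subunions are therefore different, and $|X|\le dj\le d\rho(X)$.

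(c) Extend a maximal member $X$ of $F(S)$ to a tuple without $*$. By maximality, the union of $K(r)$ over the realizable rules is $X$. So there are at most $T_{AR}(S)$ maximal members.

Now fix $X\in F(S)$. For $Y\in F_X$, choose a tuple without $*$ that satisfies $Y$ and violates each equation of $X\setminus Y$. Then $Y$ is the union of the sets $K(r)\subseteq X$ with $r$ realizable. Hence $|F_X|\le T_{AR}(S)$. Every member of $F(S)$ lies in a maximal one, which proves (c). ∎

**Lemma 4.** Let $a\in A(S)$, let $\delta$ be any value or $*$, and put $S'=S_{\{a=\delta\}}$. There is an injective, inclusion-preserving map $\varphi:F(S')\to F(S)$ such that $\varphi(Y)$ is either $Y$ or $Y\cup\{a=\delta\}$.

*Proof.* The set $Y$ does not mention $a$, so $Y\cup\{a=\delta\}$ is consistent. Let $\varphi(Y)$ be the union of all $K(r)\subseteq Y\cup\{a=\delta\}$, $r\in S$. This map preserves inclusion. By the definition of $S'$, we have $\varphi(Y)\setminus\{a=\delta\}=Y$. ∎

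### 3.2 Weights and the Choice of an Attribute

Fix $d$, and let $S\in\Sigma[k,d]$. Define
$$w(X)=|F_X|^{20}(1+1/d)^{|X|},\qquad W(S)=\sum_{X\in F(S)}w(X).$$
The same $d$ is used for all systems $S_\alpha$. Put $T=T_{EAR}(S)$. By Lemma 3,
$$1\le W(S)\le T\cdot T^{20}\cdot e^{\log T}\le T^{23}.\tag{2}$$

Let $\mu$ be the distribution $w/W(S)$ on $F(S)$, and let $p(a,\delta)$ be the $\mu$-probability of containing the equation $a=\delta$. For $a\in A(S)$, choose a value $z(a)$ maximizing this probability, and put
$$p(a)=p(a,z(a)),\qquad q(a)=\sum_{\delta\ne z(a)}p(a,\delta).$$

**Lemma 5.** For every $a\in A(S)$ and every $\delta$, the ratio $W(S_{\{a=\delta\}})/W(S)$ is at most $1-q(a)$ and at most $1-p(a)/(d+1)$. If $\delta\ne z(a)$, it is at most $1-p(a)$.

*Proof.* The map $\varphi$ of Lemma 4 sends the members below $Y$ injectively to members below $\varphi(Y)$. So the weight of $Y$ in the restricted system is at most $w(\varphi(Y))$. It is at most $\frac d{d+1}w(\varphi(Y))$ if $\varphi(Y)$ contains $a=\delta$. No set $\varphi(Y)$ contains another equation on $a$. The ratio is therefore at most
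$$1-\sum_{\delta'\ne\delta}p(a,\delta')-\frac{p(a,\delta)}{d+1}.$$
The sum equals $p(a)+q(a)-p(a,\delta)\ge q(a)$. If $\delta\ne z(a)$, it is at least $p(a)$. If $\delta=z(a)$, the last term equals $p(a)/(d+1)$. ∎

For $X\in F(S)$ and a set of attributes $B$, let $X^B$ be the union of the sets $K(r)\subseteq X$ with $A(r)\cap B=\emptyset$. Clearly, $X^B\in F_X$.

**Lemma 6.** Let $X$ be a random member of $F(S)$ with any distribution. Let $B$ be independent of $X$ and contain each attribute with probability at most $1/(6d)$. Then
$$H(X^B\mid B)\ge\tfrac56H(X),\qquad \mathbb E\rho(X^B)\ge\tfrac56\mathbb E\rho(X),\qquad \mathbb E|X^B|\ge\tfrac56\mathbb E|X|.$$

*Proof.* The set $J=\{r:A(r)\cap B=\emptyset\}$ contains each rule with probability at least $5/6$. Let $Z_r$ be the indicator of $K(r)\subseteq X$. The vector $Z$ and the set $X$ determine each other. Given $B$, the set $X^B$ determines $Z_J$. Lemma 1 gives the first inequality.

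For the other two, we may assume that $X$ is fixed. Let $V$ be uniform on $F_X$ and independent of $B$. Since $V^B\in F_{X^B}$, the first inequality gives
$$\mathbb E\rho(X^B)\ge H(V^B\mid B)\ge\tfrac56\rho(X).$$
Finally, each equation of $X$ belongs to some $K(r)\subseteq X$, and it remains in $X^B$ whenever $r\in J$. ∎

The next lemma is the main step. We take independent members of $F(S)$ and delete a few rules so that two of them become compatible. The deletions make these two dependent, so Gilmer's entropy inequality no longer applies. The factor $|F_X|^{20}$ in the weight pays for the resulting loss of entropy.

**Lemma 7.** Let $S\in\Sigma[k,d]$, $n(S)>0$, and let $u\ge1$ be an integer. There is an attribute $a\in A(S)$ such that
$$4u\,q(a)+\binom{4u}{u+1}p(a)^{u+1}>\frac1{6d}.$$

*Proof.* Suppose that there is no such attribute. Let $X_1,\dots,X_{4u+1}$ be independent with distribution $\mu$. Put
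$$H_0=H(X_1),\qquad s=\mathbb E\rho(X_1),\qquad m=\mathbb E|X_1|.$$
We have $H_0>0$, since $|F(S)|\ge2$ and all weights are positive.

Let $B_i$ consist of the attributes $a$ for which at least one of the following holds:

- Some $X_j$, $j\ne i$, contains an equation $a=\delta$ with $\delta\ne z(a)$.
- More than $u$ of the sets $X_j$, $j\ne i$, contain $a=z(a)$.

The set $B_i$ is independent of $X_i$. By the union bound and our assumption, it contains each attribute with probability at most $1/(6d)$. Thus Lemma 6 applies to $Y_i=X_i^{B_i}$. By construction,
$$\text{each equation of }Y_i\text{ lies in at most }u\text{ of the }4u\text{ sets }X_j,\ j\ne i.\tag{3}$$

The set $U=Y_1\cup Y_2$ is consistent. Indeed, suppose that $Y_1$ and $Y_2$ give $a$ different values. One of these, say the value in $Y_2$, differs from $z(a)$. Then $a\in B_1$, so $Y_1$ does not mention $a$, a contradiction. Hence $U\in F(S)$. Put $s_U=\mathbb E\rho(U)$.

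*The size of $U$.* By (3), the average of $|Y_1\setminus X_j|$ over $j\ne1$ is at least $\frac34|Y_1|$. All pairs $(Y_i,X_j)$ with $i\ne j$ have the same distribution. The sets $Y_1\setminus X_2$ and $Y_2\setminus X_1$ are disjoint subsets of $U$. Therefore
$$\mathbb E|U|\ge2\cdot\tfrac34\cdot\tfrac56m=\tfrac54m.\tag{4}$$

*The number of members below $U$.* For $i\ne j$, put
$$N_{ij}=\log|\{V\setminus X_j:V\in F_{Y_i}\}|.$$
Fix all the samples. Apply Lemma 1 to a uniform member of $F_{Y_i}$, viewed as an indicator vector on the equations of $Y_i$. Take the coordinate set $Y_i\setminus X_j$, with $j\ne i$ chosen uniformly. By (3), the average of $N_{ij}$ over $j\ne i$ is at least $\frac34\rho(Y_i)$. Symmetry and Lemma 6 now give $\mathbb EN_{ij}\ge\frac58s$.

If $V_1\in F_{Y_1}$ and $V_2\in F_{Y_2}$, then $V_1\cup V_2\in F_U$, and
$$(V_1\cup V_2)\setminus X_2=V_1\setminus X_2,\qquad (V_1\cup V_2)\setminus X_1=V_2\setminus X_1.$$
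So the union determines both $V_1\setminus X_2$ and $V_2\setminus X_1$. It follows that $\rho(U)\ge N_{12}+N_{21}$, and
$$s_U\ge\tfrac54s.\tag{5}$$

*The entropy of $U$.* Lemma 6 gives $H(Y_i)\ge\frac56H_0$. Since $Y_i\in F_{X_i}$, we have $H(Y_i\mid X_i)\le s$. Hence $I(X_i;Y_i)\ge\frac56H_0-s$. By the independence of $X_1$ and $X_2$,
$$
\begin{aligned}
H(Y_1,Y_2)&\ge H(X_1,X_2)-H(X_1,X_2\mid Y_1,Y_2)\\
&\ge I(X_1;Y_1)+I(X_2;Y_2)\ge\tfrac53H_0-2s.
\end{aligned}
$$
Both $Y_1$ and $Y_2$ belong to $F_U$, so $H(Y_1,Y_2\mid U)\le2s_U$. Consequently,
$$H(U)\ge\tfrac53H_0-2s-2s_U.\tag{6}$$

*The contradiction.* Put $b=\log(1+1/d)$. The definition of $\mu$ gives $\log W(S)=H_0+20s+bm$. Jensen's inequality gives $H(U)+\mathbb E\log w(U)\le\log W(S)$. However, by (4)–(6),
$$
\begin{aligned}
H(U)+\mathbb E\log w(U)&\ge\tfrac53H_0-2s+18s_U+\tfrac54bm\\
&\ge\tfrac53H_0+\tfrac{41}2s+\tfrac54bm>\log W(S).
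\end{aligned}
$$
∎

### 3.3 Systems That Require Many Nodes

All rules in this subsection have the right-hand side $0$.

**Lemma 8.** Let $t\ge1$.

(a) For $d\ge1$, there is $S\in\Sigma[1,d]$ with $T_{EAR}(S)=2^t$ and $L_{EAR}(S)\ge(d+1)^t$.

(b) For $k\ge2$, there is $S\in\Sigma'[k,2]$ with $T_{EAR}(S)\le(k+1)4^t$ and $L_{AR}(S)\ge k^t$.

*Proof.* (a) Take $t$ rules of length $d$ on disjoint sets of attributes. There are $2^t$ solutions. In a tree solving $EAR(S)$, consider a node reached by a consistent path. Let $d_1,\dots,d_j$ be the numbers of unqueried attributes in the rules consistent with this path. We show, by induction from the terminal nodes, that its subtree has at least $\prod_i(d_i+1)$ terminal nodes.

At a terminal node, all $d_i$ are zero. If the node queries a new attribute of the $i$th rule, its two children replace the factor $d_i+1$ by $d_i$ and by $1$. For any other query, some child is reached by a consistent path with the same numbers. At the root, the product is $(d+1)^t$.

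(b) Take the left-hand sides $(a_i=0)$ and $(a_0=\delta)\wedge(a_i=\delta)$, where $1\le i\le t$ and $0\le\delta<k$. Those of the first kind have $2^t$ unions. Those of the second kind have at most $1+k2^t$ consistent unions. Lemma 3(a) gives the bound on $T_{EAR}(S)$. Each consistent complete path must query $a_1,\dots,a_t$, so there are at least $k^t$ terminal nodes. ∎

Apart from its constants, the next lemma follows from Pabbaraju's theorem [13, Theorem 1]. We give a short direct proof, using the columns and pointers of [11].

**Lemma 9.** For every even $n\ge2$, there is a system $R$ with values in $\{0,1\}$ that has $5n^2$ attributes and $n2^{4n}$ pairwise inconsistent rules of length at most $6n$. Moreover, there is a deterministic strategy for answering queries by $0$ or $1$ with the following property. After queries to fewer than $n^2/2$ distinct attributes, some rule is consistent with the answers and has an unqueried attribute.

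*Proof.* Write $[n]=\{1,\dots,n\}$. We first find functions $f_1,\dots,f_n:\{0,1\}^{4n}\to[n]$ such that the following holds. For any sets $C_1,\dots,C_n\subseteq[n]$ of size at least $n/2$ and any set $J$ of at most $n$ coordinates, some word $\lambda$ vanishes on $J$ and satisfies $f_i(\lambda)\in C_i$ for all $i$.

Choose all values of the functions independently and uniformly. For fixed $C_1,\dots,C_n,J$, there are at least $2^{3n}$ candidate words. Each succeeds independently with probability at least $2^{-n}$, so all fail with probability at most $e^{-4^n}$. There are at most $2^{n^2+4n}$ choices of the sets, and $n^2+4n\le4^n$. The required functions therefore exist.

For $j\in[n]$, column $j$ consists of *cells* $x_{j,1},\dots,x_{j,n}$ and *label attributes* $y_{j,1},\dots,y_{j,4n}$. For $\lambda\in\{0,1\}^{4n}$, the rule $r(j,\lambda)$ has the equations
$$x_{j,c}=1\quad(c\in[n]),\qquad y_{j,l}=\lambda_l\quad(l\in[4n]),\qquad x_{i,f_i(\lambda)}=0\quad(i\ne j).$$
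Rules with the same $j$ disagree on a label attribute. Rules with different $j$ disagree on a cell.

The strategy answers $0$ on label attributes. In each column, it answers $1$ on the first $n/2$ queried cells and $0$ on the others.

After fewer than $n^2/2$ queries, some column $j$ has received fewer than $n/2$ queries. All its queried cells have value $1$, and it has an unqueried cell. Let $J$ index its queried label attributes, and let $C_i$ index the cells of column $i$ that have not received the answer $1$. For the corresponding word $\lambda$, the rule $r(j,\lambda)$ is as required. ∎

**Lemma 10.** Let $k\ge2$, $t\ge1$, and let $n\ge2$ be even. There is $S\in\Sigma'[k,12n]$ such that
$$T_{EAR}(S)\le(k+1)2^{32nt},\qquad L_{AR}(S)\ge k^{tn^2/2},\qquad h_{AR}(S)\ge tn^2/2.$$

*Proof.* Take $t$ copies of $R$ on disjoint sets of attributes. Replace each attribute $a$ by a triple $a^1,a^2,a^3$. In each rule, replace every equation $a=\delta$ by two of the equations $a^1=\delta$, $a^2=\delta$, $a^3=\delta$, in all possible ways. We call the resulting rules *main*.

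Divide the $15n^2t$ attributes into $15nt$ blocks of size $n$, and take one more attribute $g$. For each block and each $\delta\in\{0,\dots,k-1\}$, add an *auxiliary* rule that gives the value $\delta$ to $g$ and to the whole block. In the resulting system $S$, every attribute has exactly $k$ values, and every rule has length at most $12n$.

Any two pairs in a triple intersect. Hence main rules coming from different rules of the same copy of $R$ are inconsistent. A nonempty union of main rules coming from one rule of $R$ uses, in each relevant triple, a pair or the whole triple. So one copy gives at most
$$1+n2^{4n}4^{6n}\le2^{17n}$$
consistent unions. Consistent auxiliary rules share the value of $g$, so they give at most $1+k2^{15nt}$ unions. Multiplying these numbers and using Lemma 3(a), we obtain the bound on $T_{EAR}(S)$.

Let $\Gamma$ solve $AR(S)$. We follow a random path in $\Gamma$, running the strategy of Lemma 9 separately for each copy of $R$.

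- When a member of the triple of $a$ is queried for the first time, we say that the triple is *opened*. We follow a uniformly random one of the $k$ edges. We also query $a$ in the strategy and record its answer $\delta_a$.
- Queries to the other two members of this triple are answered by $\delta_a$.
- The attribute $g$ receives the value $0$, and repeated queries receive their earlier answers.

The resulting complete path $\xi$ is consistent. Suppose that it opens fewer than $n^2/2$ triples in some copy. Take the rule provided by Lemma 9 for this copy. Form a main rule from it by using, in each opened triple, the two members other than the one queried first. This main rule is consistent with $K(\xi)$ and has an unqueried attribute. This contradicts Definition 4.

Every possible path therefore opens at least $tn^2/2$ triples, and its probability is at most $k^{-tn^2/2}$. Both lower bounds follow. ∎

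## 4 Construction of Decision Trees

All trees in this section are built from the root by the same procedure. Suppose that the path to the current node has the set of equations $\alpha$. If $n(S_\alpha)=0$, the node is terminal and is labeled with $\{r\in S:K(r)\subseteq\alpha\}$. Otherwise, we choose $a\in A(S_\alpha)$ and add a child for each element of $EV_S(a)$.

No attribute is repeated on a path, and the tree solves $EAR(S)$. Each working node has at least two children, so more than half of the nodes are terminal. Only the choice of $a$ remains to be specified. Throughout the section, $T=T_{EAR}(S)$.

**Theorem 1.** If $S\in\Sigma[1,d]$, then $L_{EAR}(S)\le2T^{1.45(\log d+1)}$. If Frankl's conjecture holds, the exponent can be replaced by $\log d+\log e$.

*Proof.* Let $c=(3-\sqrt5)/2$, or $c=1/2$ under Frankl's conjecture. All left-hand sides are mutually consistent, so each family $F(S_\alpha)$ is union-closed. Choose an attribute whose equation belongs to at least a $c$ fraction of its members.

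By Lemma 4, the answer $*$ multiplies $|F(S_\alpha)|$ by at most $1-c$, and the other answer does not increase it. A path thus contains at most
$$s=\frac{\log T}{\log(1/(1-c))}$$
edges labeled with $*$. Its length is at most $n=n(S)$. Lemma 3(b), applied to the union of all left-hand sides, gives $n\le d\log T$.

A complete path is determined by the positions of its edges labeled with $*$. The number of terminal nodes is therefore at most
$$\sum_{i\le s}\binom ni\le d^s(1+1/d)^n\le T^{\log d/\log(1/(1-c))+\log e}.$$
For $c=(3-\sqrt5)/2$, both $1/\log(1/(1-c))$ and $\log e$ are less than $1.45$. ∎

**Theorem 2.** If $S\in\Sigma[k,d]$, then $L_{EAR}(S)\le2T^{800d\log(k+1)}$.

*Proof.* At each working node, apply Lemma 7 to $S_\alpha$ with $u=1$. It gives an attribute $a$ with $4q(a)+6p(a)^2>1/(6d)$, so
$$q(a)>\frac1{48d}\qquad\text{or}\qquad p(a)>\frac1{9\sqrt d}.$$
Query this attribute. Put $Q=48d\ln(k+1)$. We claim that
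$$\sum_{\delta\in EV_S(a)}\left(\frac{W(S_{\alpha\cup\{a=\delta\}})}{W(S_\alpha)}\right)^Q\le1.\tag{7}$$

In the first case, Lemma 5 bounds each of the at most $k+1$ terms by $e^{-Q/(48d)}=1/(k+1)$.

In the second case, put $y=Qp(a)/(d+1)$. Since $d+1\le2d$,
$$y\ge\frac{8\ln(k+1)}{3\sqrt d}\ge\frac1{\sqrt d}.$$
It follows that
$$ke^{-dy}\le(k+1)^{1-8\sqrt d/3}\le2^{-\sqrt d}\le\frac1{\sqrt d}\le y.$$
By Lemma 5, the term with $\delta=z(a)$ is at most $e^{-y}$, and each other term is at most $e^{-(d+1)y}$. The sum is at most $e^{-y}(1+y)\le1$. This proves (7).

By induction from the terminal nodes, (7) shows that the subtree at $\alpha$ has at most $W(S_\alpha)^Q$ terminal nodes. By (2), the whole tree has at most $T^{23Q}$ terminal nodes, and $23Q\le800d\log(k+1)$. ∎

A different choice of $u$ gives a bound on the depth.

**Theorem 3.** If $S\in\Sigma[k,d]$, then $h_{EAR}(S)\le1024\,d\lceil\log(d+1)\rceil\log T$.

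*Proof.* Choose the attribute by Lemma 7 with $u=\lceil\log(d+1)\rceil$. If $p(a)\le1/32$, then
$$\binom{4u}{u+1}p(a)^{u+1}\le2^{-u-5}<\frac1{12d},$$
and hence $q(a)>1/(48du)$. Otherwise, $p(a)/(d+1)>1/(64d)$.

In both cases, Lemma 5 shows that every answer multiplies $W$ by at most $1-1/(64du)$. By (2), a path has at most $64du\cdot23\ln T\le1024du\log T$ working nodes. ∎

**Remark 2.** The family $F(S_\alpha)$ has at most $T$ members. It can be listed by starting from $\emptyset$ and repeatedly adding a consistent left-hand side. All weights and frequencies can then be computed exactly. Thus each tree in this section can be built in time polynomial in $d$, the size of $S$, and the number of its nodes.

## 5 Bounds on the Exponents

We can now answer the question posed in the introduction.

**Theorem 4.** (a) For every $k\ge1$, we have $\gamma_{EAR}(k,1)=1$.

(b) For every $d\ge1$,
$$\log(d+1)\le\gamma_{EAR}(1,d)\le1.45(\log d+1).$$
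If Frankl's conjecture holds, then $\gamma_{EAR}(1,d)=\log d+O(1)$.

(c) For all $k,d\ge2$ and $C\in\{AR,EAR\}$,
$$\frac{d\log k}{1536}\le\gamma_C(k,d)\le1600\,d\log(k+1).$$
For $C=AR$, every attribute is assumed to have at least two values, as in Definition 5.

*Proof.* (a) If all rules have length at most $1$, then $T_{EAR}(S)=\prod_{a\in A(S)}|EV_S(a)|$. This is the number of terminal nodes in a tree that queries every attribute once. Hence $T_{EAR}(S)\le L_{EAR}(S)\le2T_{EAR}(S)$, and $T_{EAR}$ is unbounded on $\Sigma[k,1]$.

(b) Use Theorem 1, and let $t\to\infty$ in Lemma 8(a).

(c) For $EAR$, the upper bound follows from Theorem 2. For $AR$, it follows from Theorem 2, Lemma 3(c), and (1).

By (1), Lemmas 8(b) and 10 give lower bounds for both problems. If $2\le d<24$, letting $t\to\infty$ in Lemma 8(b) gives $\gamma_C(k,d)\ge\frac12\log k$, which is sufficient.

If $d\ge24$, put $n=2\lfloor d/24\rfloor$. Then $12n\le d$ and $n\ge d/24$. Letting $t\to\infty$ in Lemma 10, we obtain
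$$\gamma_C(k,d)\ge\frac{(n^2/2)\log k}{32n}\ge\frac{d\log k}{1536}.$$
∎

**Remark 3.** For $k,d\ge2$ and large $t$, the systems used in (c) have $h_{EAR}(S)=\Omega(d\log T_{EAR}(S))$. So Theorem 3 is optimal up to a factor $O(\log d)$.

## 6 Conclusion

We compared the number of nodes needed to find all realizable rules with the number of solutions. For the extended problem, the best exponent is now known up to an absolute constant factor for all $k$ and $d$. We did not optimize the constants.

Two questions remain open. The first is whether the factor $\log(d+1)$ in Theorem 3 can be removed. The second is whether $\gamma_{EAR}(1,d)=(1+o(1))\log d$ can be proved without Frankl's conjecture.
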